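# A Moving Target for Dual Sampling: Lower Bounds for LSDS++ under Every Oblivious Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

LSDS++ (Fan, Li and Li, 2023) refines k-means++ by a local search that considers two centers for removal in each step: the center nearest to the sampled point, and a uniformly random one. It reaches a constant approximation in $O(k\log\log k)$ steps. We show that no data-independent choice of the second center improves this bound. For every such schedule there is a weighted instance on the real line on which, with probability $1-o(1)$, the ratio is still $\Omega(\log^{3/4}k)$ after $\Omega(k\log\log k)$ steps. Deterministic schedules, such as round robin, are polynomially worse: their expected ratio can remain $\Omega(\log k)$ for $k^{4/3}/\ln^4k$ steps. The instances use exponentially large weights. In them, the algorithm's own nearest-center swaps keep changing which center is redundant. We also prove a matching upper bound for LSDS++, for any fixed ratio above $14+4\sqrt{10}\approx26.65$.

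## 1. Introduction

Given a finite multiset $P\subset\mathbb R^d$, the k-means problem asks for a set $C$ of $k$ centers minimizing

$$cost(P,C)=\sum_{p\in P}\min_{c\in C}\|p-c\|^2. \tag{1}$$

We write $opt_k$ for the minimum and abbreviate $cost(P,C)$ to $cost(C)$. A *$D^2$-sample* is a point of $P$ drawn with probability proportional to its term in (1).

### 1.1. Local search after k-means++

The k-means++ algorithm draws one uniform point and then $k-1$ successive $D^2$-samples. Its expected cost is at most $8(\ln k+2)\,opt_k$ (Arthur and Vassilvitskii, 2007). A logarithmic ratio can occur with high probability (Brunsch and Röglin, 2013), even in the plane (Bhattacharya, Jaiswal and Ailon, 2016).

LocalSearch++ (Lattanzi and Sohler, 2019) continues to draw $D^2$-samples and tries to swap each with all $k$ centers. It reaches a constant expected ratio in $O(k\log\log k)$ steps. Beretta et al. (2023) lowered the ratio to about $26.65$, with constant probability. For this algorithm the factor $\log\log k$ is unnecessary: Choo et al. (2020) proved that, for fixed $\gamma\in(0,1]$, already $\gamma k$ steps give ratio $O(\gamma^{-3})$ with high probability.

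LSDS++ (Fan, Li and Li, 2023) obtains the $O(k\log\log k)$ bound with only two removal candidates per step. It is natural to ask whether the $\log\log k$ can be removed here too. Independent uniform draws leave a constant fraction of the centers unexamined after $O(k)$ steps, whereas a cyclic sweep examines all of them in $k$ steps. One could also reshuffle between sweeps, repeat each candidate several times, or favor the centers that k-means++ chose last.

### 1.2. Dual sampling with a schedule

The following model contains all these variants. The centers are stored in *slots* $1,\dots,k$, initially in the order chosen by k-means++. A new center takes the slot of the center it replaces.

An *oblivious schedule of width $s$* is a random sequence $Q_1,Q_2,\dots$ of sets of at most $s$ slots. Its joint distribution is arbitrary, but it is independent of the data and of the sampled points.

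**Algorithm 1** Dual sampling with a schedule

Input: dataset $P$, schedule $(Q_t)$, number of steps $Z$

1. $C_0\leftarrow$ k-means++$(P,k)$.
2. For $t=1,\dots,Z$:
   - Draw a $D^2$-sample $p$ with respect to $C_{t-1}$.
   - Among the center nearest to $p$ and the centers in the slots of $Q_t$, find $q$ minimizing $cost(C_{t-1}-q+p)$.
   - If this is below $cost(C_{t-1})$, set $C_t=C_{t-1}-q+p$. Otherwise set $C_t=C_{t-1}$.
3. Return $C_Z$.

Ties are broken by any fixed rule. LSDS++ is the case in which the $Q_t$ are independent uniform singletons.

### 1.3. Our results and techniques

An *instance on the line* means a multiset of reals with $O(k^3)$ distinct points and multiplicities at most $2^{O(k^3)}$. In the lower bounds, $k$ is sufficiently large and $1\le s\le\sqrt k$. Constants are not optimized.

**Theorem 1.1.** *For every oblivious schedule of width $s$ and every $Z\le\frac{k\ln\ln k}{4000\,s}$, there is an instance on the line on which, with probability $1-o(1)$,*

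$$\frac{cost(C_Z)}{opt_k}\ \ge\ \frac{e^{-1000sZ/k}\ln k}{400}\ \ge\ \frac{(\ln k)^{3/4}}{400}.$$

In particular, LSDS++ needs asymptotically more steps than LocalSearch++ in the worst case, and so does every oblivious schedule of constant width. The next theorem shows that removing the randomness costs a polynomial factor.

**Theorem 1.2.** *Let $Z\le(k/s)^{4/3}/\ln^4k$, and let $\mathcal B$ be the event $cost(C_Z)\ge100\ln k\cdot opt_k$.*

*(a) For every deterministic schedule of width $s$, there is an instance on the line with $\Pr[\mathcal B]\ge10^{-4}$. This remains true if each step uses an arbitrarily chosen subset of $Q_t$ in place of $Q_t$.*

*(b) For every oblivious schedule of width $s$, there is an instance on the line with $\Pr[\mathcal B]\ge10^{-4}e^{-1000sZ/k}$.*

For a constant expected ratio, then, $k^{0.24}$ deterministic candidates per step need polynomially more steps than one random candidate. Part (a) also applies to any width-one schedule generated from $b\le\frac12\log_2k$ random bits, by taking $s=2^b$.

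To make the tightness claim self-contained, we give a short new proof of the guarantee of Fan, Li and Li. It replaces their threshold of $2000$ by the constant that Beretta et al. obtained with all $k$ candidates.

**Theorem 1.3.** *For every $\alpha>14+4\sqrt{10}$ there is $c_\alpha>0$ such that, on every Euclidean instance, LSDS++ satisfies*

$$E\big[cost(C_Z)\,\mathbf 1\{cost(C_Z)>\alpha\, opt_k\}\big]\le e^{-c_\alpha Z/k}\,E[cost(C_0)].$$

**Corollary 1.4.** *Fix $\alpha>14+4\sqrt{10}$, and let $e^{-k^{1/4}}\le\delta\le1/2$. In the worst case, LSDS++ needs $\Theta(k\log\log k+k\log(1/\delta))$ steps to reach ratio $\alpha$ with probability $1-\delta$. No oblivious schedule of width one improves this by more than a constant factor.*

We know of no earlier superlinear lower bound on the number of steps of dual sampling.

**A moving target.** Our instances make k-means++ waste some centers and leave equally many expensive *sites* uncovered. If a wasted center stayed in one slot, a sweep would meet it within $k$ steps. We therefore make it move.

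The wasted center, called the *token*, walks along light points by nearest-center swaps, each of which lowers the cost very slightly. When it arrives next to a heavy point, it takes over that point. The heavy point's former center then walks on as the new token, in a different slot. The weights of the heavy points dictate the seeding order, so the instance prescribes the slots that the token visits. We choose them at random against a randomized schedule, and we avoid a deterministic schedule outright.

The device that makes k-means++ waste centers adapts the example of Arthur and Vassilvitskii (2007); compare also the equal-mass process of Kaplan and Naori (2026). Geometrically scaled weights appear in the planar example of Bhattacharya et al. (2016), and averaging over random instances is Yao's principle. The new ingredient is the moving token.

**Analysis roadmap.** Section 2 builds the instances. Sections 3.1–3.3 analyze the seeding, the motion of a token, and the choice of slots. One token gives Theorem 1.2, and many tokens give Theorem 1.1. Section 4 proves the upper bound.

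## 2. Preliminaries

We use rational weights $wt(x)$, which can be scaled to multiplicities. Set $w=\lceil200\ln k\rceil$. The number of tracks is $m\in\{1,w^4\}$. Put

$$K=\lfloor k/5\rfloor,\quad \ell=\lfloor(k/s)^{1/3}\rfloor,\quad L=\Big\lfloor\frac{\ell}{m^2w^3}\Big\rfloor,\quad \eta=\frac{2000\,mws\ell}{k},\quad z=\lceil k^{1/100}\rceil,\quad \varepsilon=4^{-k}.$$

All asymptotic notation is uniform in $s$, the schedule and the plan defined below. We have

$$\ell\ge k^{1/6}/2,\qquad k^{-2/3}\le\eta=O(mw/\ell^2),\qquad mL\ell\eta=O(1/w^2). \tag{2}$$

### 2.1. Plans and tracks

Call the slots $1,\dots,k-K$ *reserved*. Going down from slot $k-K$, cut off consecutive *blocks*, numbered $b=1,2,\dots$. First come $2m$ *late* blocks of $\lfloor k/(8m)\rfloor$ slots each, then $2mL$ *early* blocks of $\lfloor k/(8mL)\rfloor$ slots each. At least $0.3k$ initial slots lie in no block.

**Definition 2.1 (Plan).** A plan assigns slots $\sigma_1,\dots,\sigma_L$ to each of the $m$ tracks. The slot $\sigma_1$ lies in a late block and the others lie in early blocks. No block contains two planned slots.

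Let $e_b=3wb$ for a late block and $e_b=\ell+3wb$ for an early block. The *exponent* of a slot in block $b$ is:

- $e_b$ if the slot is planned;
- $e_b+w$ if it precedes a planned slot of the same block;
- $e_b-w$ otherwise.

The reserved slots outside the blocks have exponent $k^3$. Thus exponents are nonincreasing along the slots, all are at least $2w$, and distinct exponents differ by at least $w$. A planned slot shares its exponent with no other slot. Writing $\ell_j$ for the exponent of $\sigma_j$, we have $\ell_1\le6mw$, and $\ell\le\ell_j\le2\ell$ for $j\ge2$.

**Definition 2.2 (Track).** Up to translation, a track consists of:

- an *anchor* $h_0=0$;
- a *cloud* of points $x=\varepsilon4^{-a}$, $1\le a\le k^2$, with $wt(x)=k^{-2}x^{-2}$;
- *relays* $h_j=j(1+\varepsilon)$, $1\le j\le L$;
- *stones* $y_{j,i}=h_{j-1}+1-2^{-i}$, $1\le j\le L$, $1\le i\le\ell_j$.

*Segment $j$* consists of $y_{j,1},\dots,y_{j,\ell_j},h_j$. Number the stones and relays together from left to right, and give the $\nu$-th the value $G=\eta(1+\nu/k)$. The one exception is $G(y_{1,1})=\eta/z$. Define

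$$c(y_{j,i})=G(y_{j,i})-\tfrac34G(y_{j,i-1})+\tfrac18G(y_{j,i-2}),$$

omitting terms whose second index is below $1$, and set

$$wt(y_{j,i})=4^i\,c(y_{j,i}),\qquad wt(h_j)=4^{\ell_j}G(h_j).$$

Along a track, $G$ increases by at least $\eta/k$ from each point to the next and never exceeds $2\eta$. Consequently $G(y)/4\le c(y)\le G(y)$ for every stone $y$.

**Definition 2.3 (Instance).** There is one *heavy point* for each reserved slot, and it inherits the exponent of that slot. The planned slots give the relays. Among the slots of exponent $k^3$, we let $K+m+1$ give anchors. All other reserved slots give isolated *fillers*. An anchor or filler of exponent $e$ has weight $\eta4^e$.

Of the anchors, $m$ begin the tracks. Each of $K$ others has a *site* of weight $w$ at distance $1$, and the last has a *ballast* point at distance $1$. The tracks, these pairs and the fillers are the *components*. They are laid out on the line with gaps of length $10$, so the diameter is at most $12k$.

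Let $H$ be the set of heavy points. With centers $H$, the stones cost $O(1/w^2)$ by (2). We choose the weight of the ballast so that stones and ballast together cost exactly $1/w$.

Each cloud costs $1$ with centers $H$. Taking $H$ and all the sites as centers gives

$$opt_k\le m+1/w\le2m. \tag{3}$$

The weights of the stones are designed so that a center at stone $y$ saves $G(y)$.

**Lemma 2.4.** *If $2^{-a}\le d_a\le2^{-a}+\varepsilon$ for $1\le a\le\ell_j$, then*

$$\sum_a wt(y_{j,a})\big(d_a^2-|y_{j,a}-y_{j,i}|^2\big)_+=G(y_{j,i})\pm\eta/k^2 .$$

*Proof.* Replacing each $d_a$ by $2^{-a}$ changes the sum by $O(\eta4^{2\ell}\varepsilon)\le\eta/k^2$. The terms with $a>i$ then vanish. The term with $a\le i$ equals $c(y_{j,a})u_{i-a}$, where $u_n=2\cdot2^{-n}-4^{-n}$. Since $\sum_nu_nx^n=(1-\frac34x+\frac18x^2)^{-1}$, convolution with $u$ inverts the definition of $c$. □

### 2.2. Regular tracks

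Call a set $C\subseteq P$ of $k$ centers *admissible* if $cost(C)\le2mw$. Improving swaps preserve admissibility. The weights force the following property.

> **(A)** In an admissible set, every anchor is a center, and every heavy point has a center within distance $1/100$.

In particular, every point is served from its own component.

**Definition 2.5 (Regular track).** A track is *regular* in an admissible set if its centers are exactly $h_0$, one *keeper* within $1/100$ of each relay, and one further center, the *token*. A keeper is *home* if it lies on its relay. We also require one of the following:

- the token is in the cloud (the track is *waiting*); or
- the token is a stone of segment $j$, and keepers $j,\dots,L$ are home (the track is *running*).

The token is *exposed*. If it lies in segment $j$, keeper $j$ is also exposed.

**Lemma 2.6.** *If $r$ tracks are regular in $C$, then at least $r$ sites are not centers, and $cost(C)\ge rw$.*

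*Proof.* By (A), the heavy points use $k-K$ distinct centers, and the tokens are $r$ more. At most $K-r$ centers remain for the $K$ sites. □

## 3. Lower Bounds for Dual Sampling

Fix a realization $Q_1,Q_2,\dots$ of the schedule, and write $\Phi_t=cost(C_t)$. Everything before Section 3.5 remains valid if each step uses only a subset of $Q_t$.

### 3.1. The seeding

Let $F$ be the union of the $Q_t$ with $t\le k^{0.9}/s$, so that $|F|\le k^{0.9}$. A track is *launched* if it is waiting in $C_0$, keeper $j$ occupies slot $\sigma_j$ for every $j$, and the token's slot is outside $F$.

**Lemma 3.1.** *There is a random set $S$ of tracks, whose law does not depend on the plan, with the following properties.*

*(a) If $m=1$, then $\Pr[|S|=1]\ge2\cdot10^{-4}$. If $m=w^4$, then $\Pr[|S|\ge m/10^4]=1-o(1)$.*

*(b) For every plan, $S$ can be coupled with k-means++ so that the following holds with probability $1-o(1)$. If $S\ne\emptyset$, then $\Phi_0\le m(w+2)$, every track costs at most $2$, and every track in $S$ is launched.*

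*Proof.* **The reserved slots.** Call the pick for an unplanned slot *correct* if it is a new heavy point with the exponent of that slot. Call the pick for $\sigma_j$ correct if it is $h_j$, or a stone $y_{j,i}$ with $4^{\ell_j-i}\le\ell$. Such a pick lies within $2\sqrt\ell\,2^{-\ell_j}<1/100$ of $h_j$. Segment $j$ has total weight at most $5\eta4^{\ell_j}$ and costs $O(\eta\ell)$ when served by $h_j$. Hence it also costs $O(\eta\ell)$ after a correct pick.

Suppose all earlier picks were correct and the current slot has exponent $e$. Give each stone the exponent of its relay. Some heavy point of exponent $e$ is at distance at least $0.99$ from all centers, so it costs at least $\eta4^e/2$. The competing costs are as follows.

- Points of smaller exponent cost $O(k^3\eta4^{e-w})$ in total.
- If $e=k^3$, the clouds, sites and ballast have total weight at most $4^{3k^2}$, which is negligible.
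- If $e<k^3$, all anchors are centers. The clouds, sites, ballast and points of larger exponent then cost at most $k^2$ in total.

So the pick has exponent $e$ except with probability $k^{-2}$. For the first pick, the same comparison applies to weights.

At a planned slot $\sigma_j$, the incorrect stones of segment $j$ have total weight $O(wt(h_j)/\ell)$. Their distance to the centers is at most twice that of $h_j$, so one is picked with probability $O(1/\ell)$. Altogether, all reserved picks are correct except with probability $O(1/k+mL/\ell)=o(1)$.

**The last $K$ slots.** By (2), the points outside the sites and clouds now cost $O(1/w)$. When $r$ picks remain, at least $r$ sites are uncovered. The probability of ever picking a point outside the sites and clouds is therefore $\sum_{r\le K}O(1/(rw^2))=o(1)$.

Up to this error, we can couple the last $K$ picks with an *ideal process*: $D^2$-sampling restricted to the sites and clouds, with the anchors as initial centers. This process does not depend on the plan. Let $X$ be its number of cloud picks. Exactly $X$ sites are uncovered at the end.

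If $X>m$, put $S=\emptyset$. Otherwise, let $S$ consist of the tracks whose cloud receives exactly one pick, in a slot outside $F$. This gives (b).

For (a), index each pick by the number $r$ of picks remaining, so that it fills slot $k-r+1$. It is a cloud pick with conditional probability at most $m/(rw)$, and $\sum_{r\le K}1/(rw)\le1/200$. Let $R$ be the set of $r\in[k^{0.9},K]$ with $k-r+1\notin F$. Then

$$\sum_{r\in R}\frac1{rw}\ge\frac{0.1\ln k-O(1)}{w}=\frac{1-o(1)}{2000}.$$

If $m=1$, the probability that pick $r$ is the only cloud pick is at least $(1-\frac1{200})\frac1{rw+1}$. Summing over $R$ gives more than $2\cdot10^{-4}$.

Now let $m=w^4$. By stochastic domination and Chernoff's bound, $X\le m/100$ with probability $1-o(1)$. As long as at most $m/100$ cloud picks have been made:

- pick $r$ hits a previously hit cloud with conditional probability at most $m/(100rw)$;
- pick $r\in R$ hits a new cloud with conditional probability at least $m/(2rw)$.

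With probability $1-o(1)$, there are thus at most $m/10^4$ picks of the first kind and at least $m/5000$ of the second. Each pick of the first kind disqualifies at most one track, so $|S|\ge m/10^4$. □

### 3.2. The motion of a token

A *nearest swap* inserts a point $p$ and removes a center nearest to $p$. For a running track, the *next stone* is the first stone to the right of the token.

**Lemma 3.2.** *In a regular track, every improving nearest swap is of one of the following kinds.*

1. *A keeper that is not home moves to another point within $1/100$ of its relay.*
2. *A waiting token moves within the cloud, or to $y_{1,1}$.*
3. *A token at $y_{j,i}$ moves to $y_{j,i+1}$.*
4. *With the token at $y_{j,\ell_j}$, the center $h_j$ moves to $y_{j+1,1}$ and becomes the token. The old token becomes keeper $j$.*

*Conversely, $p$ has a unique nearest center, and the nearest swap is improving, in each of these cases:*

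- *the track is waiting and $p$ is a relay whose keeper is not home;*
- *the track is waiting, all keepers are home, and $p=y_{1,1}$;*
- *the track is running and $p$ is the next stone. In this case $p$ costs exactly $c(p)$.*

*Proof.* Let $q$ be a center nearest to $p$. By (A), removing $h_0$ is never improving. Four cases remain.

*$q$ is keeper $j$ and is not home.* The token is outside segment $j$, so (A) forces a swap of kind 1. Take $p=h_j$. Inserting it saves at least $wt(h_j)4^{-\ell_j}=G(h_j)$. Removing $q$ afterwards affects only stones of segment $j$. Reassigning them to $h_j$ loses at most $G(q)+\eta/k^2<G(h_j)$, by Lemma 2.4.

*$q=h_j$ with $j\ge1$.* Then $p$ is a stone of segment $j$, or $p=y_{j+1,1}$. In the first case, inserting $p$ saves at most $G(p)+\eta/k^2$. Removing $h_j$ then loses at least $G(h_j)$, so the swap is not improving.

Let $p=y_{j+1,1}$. By (A), an improving swap requires the token to be some $y_{j,i}$. Keeper $j+1$ is then home, so $p$ is at distance $1/2$ from $h_j$ and farther from every other center. Inserting $p$ saves $G(p)\pm\eta/k^2$. If $i<\ell_j$, removing $h_j$ loses at least $4G(h_j)\ge4\eta$, which is more. If $i=\ell_j$, the removal affects only $h_j$ itself and loses at most $G(h_j)+\eta/k^2$. Since $G(p)=G(h_j)+\eta/k$, this swap is improving.

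*$q$ is a waiting token.* Then $p$ is a cloud point or $y_{1,1}$, because the later points are closer to a keeper. The token saves at most $2k^{-2}q/x$ on each cloud point $x\ge q$, nothing on the other cloud points, and $O(\eta\varepsilon)$ on $y_{1,1}$. Its total saving is at most $3k^{-2}$. If all keepers are home, it is the unique nearest center of $y_{1,1}$, and a center at $y_{1,1}$ would instead save $\eta/z\pm\eta/k^2>3k^{-2}$.

*$q=y_{j,i}$ is a running token.* Then $p=y_{j,a}$ for some $a$. Apply Lemma 2.4 to the centers without the token: the swap is improving exactly when $a>i$. Stones with $a\ge i+2$ are strictly closer to $h_j$ than to $q$. The stone $y_{j,i+1}$ is at distance $2^{-i-1}$ from $q$ and $2^{-i-1}+\varepsilon$ from $h_j$.

The stated cost of the next stone follows from the distances $1/2$ and $2^{-i-1}$ found above. □

Step $t$ *disturbs* a regular track if $Q_t$ contains the slot of one of its exposed centers, or if the step swaps a point of the track for a center outside it. We call the second event an *intrusion*.

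By (A), an improving swap can replace an unexposed center only by a point within $1/100$ of the same relay, and this is a nearest swap. So a step that does not disturb the track acts on it in a simple way. If the sample lies in the track and its nearest swap is improving, that swap is performed. Otherwise the track is unchanged.

A launched track is *intact at time $t$* if, for each $u\le t$, it is regular before step $u$ and is not disturbed by step $u$. The cost of an intact track does not increase. By Lemma 3.2, its token keeps its initial slot in the cloud and in segment $1$, and occupies slot $\sigma_j$ in segment $j+1$. In particular,

$$\text{the center in slot }\sigma_j\text{ is exposed only while the token is in segment }j\text{ or }j+1. \tag{4}$$

We measure time by the *clock*

$$\Lambda_t=\sum_{u<t}\eta/\Phi_u .$$

We measure progress by a function $V$. It is $0$ on the cloud and at $y_{1,1}$, and it increases by $\eta/c(y)\in[\frac12,4]$ at each later stone $y$. Let $V_t$ be its value at the token after step $t$.

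**Lemma 3.3.** *Fix the plan, $C_0$ and a launched track. With probability $1-o(1/m)$, the following holds at every time $t$ at which the track is intact and $\Lambda_t\le L\ell/4$. The track is regular in $C_t$, and:*

*(i) $|V_t-\Lambda_t|\le\ell$;*

*(ii) if $\Lambda_t\ge2z^2$, the token has left the cloud and segment $1$.*

*Proof.* We stop the analysis when the track ceases to be intact. Until then the clock advances by at most $1$ per step, by Lemma 2.6.

A point of cost $\gamma\eta$ is sampled with probability $\gamma$ times the clock increment. So if its cost stays at least $\gamma\eta$, it remains unsampled over a clock interval of length $x$ with probability at most $e^{-\gamma x}$. If its cost stays at most $\gamma\eta$, it is sampled in that interval with probability at most $\gamma(x+1)$.

While the track waits, $y_{1,1}$ costs at most $\eta/z$. A relay whose keeper is not home costs at least $\eta$. Sampling that relay brings the keeper home, where it stays as long as the track waits. So when the clock first reaches $w$, the track is still waiting and all keepers are home, except with probability $Le^{-w}+(w+1)/z$.

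From then on, $y_{1,1}$ costs at least $\eta/(2z)$ until it is sampled. Except with probability $e^{-z/8}$, the token therefore reaches $y_{1,1}$ at a clock value of at most $z^2/2$. By Lemma 3.2, the track is regular up to this moment and remains so afterwards.

For each later step $u$, let $p_u$ be the sample and $y$ the next stone, and put

$$\xi_u=\frac{\eta}{c(y)}\mathbf 1\{p_u=y\}-\frac{\eta}{\Phi_{u-1}} .$$

These are martingale differences with conditional variance at most $4\eta/\Phi_{u-1}$. While the track is intact, they are the increments of $V-\Lambda$. We also stop when the clock exceeds $L\ell/4$ or the token reaches the last stone.

By Doob's maximal inequality, all partial sums have absolute value at most $\ell/2$, except with probability $O(L/\ell)$. This gives (i). It also shows that the last stone is not reached within the stated range, since there $V\ge(L-1)\ell/2>L\ell/4+\ell$.

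Similarly, until the clock first reaches $2z^2$, the partial sums have absolute value at most $z^2/2$, except with probability $O(z^{-2})$. At that time $V\ge z^2>4\ell_1$, which gives (ii). The failure probabilities sum to $O(L/\ell+w/z)=o(1/m)$. □

### 3.3. Dodging the schedule

For a given track, let $v_1=0$, and for $j\ge2$ let $v_j$ be the value of $V$ at the last stone of segment $j-1$. The number $v_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Each segment increases $V$ by at most $8\ell$, and each segment after the first increases it by at least $\ell/2$. Define the *window*

$$W_j=[v_j-3\ell,\ v_j+19\ell].$$

**Definition 3.4 (Timetable).** A timetable is a nondecreasing sequence $\lambda_1,\dots,\lambda_T$ of nonnegative multiples of $\ell$, with $T\le Z$, in which no value occurs more than $k/(500s)$ times. A track *dodges* the timetable if $\sigma_j\notin Q_t$ whenever $\lambda_t\in W_j$.

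If $C_0$ is admissible, every clock increment is at least

$$\eta/(2mw)=1000s\ell/k. \tag{5}$$

Rounding any nonnegative sequence with such increments down to multiples of $\ell$ produces a timetable.

**Lemma 3.5.** *Suppose a launched track satisfies the conclusion of Lemma 3.3 and is intact at time $t-1$, where $\Lambda_{t-1}\le L\ell/4$. If it dodges a timetable with $|\lambda_t-\Lambda_{t-1}|\le2\ell$, then $Q_t$ contains no slot of an exposed center of the track.*

*Proof.* If the center in slot $\sigma_j$ is exposed, then $V_{t-1}\in[v_j,v_j+16\ell]$ by (4). By (i), $\lambda_t\in W_j$, so $\sigma_j\notin Q_t$.

If the center in the token's initial slot is exposed, then $\Lambda_{t-1}<2z^2$ by (ii). By (5) and (2), $t\le1+z^2k/(500s\ell)\le k^{0.9}/s$. Hence $Q_t\subseteq F$, and $F$ does not contain that slot. □

We draw a *random plan* track by track, choosing $\sigma_1,\dots,\sigma_L$ in this order. Each slot is uniform among the slots in unused blocks of the required type. There are always at least $k/9$ choices.

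**Lemma 3.6.** *Fix a timetable. Conditionally on the earlier tracks, each track of the random plan dodges it with probability at least $\rho:=e^{-1000sZ/k}$.*

*Proof.* When $\sigma_j$ is drawn, $W_j$ is already determined. Let $n_j$ be the number of steps $t$ with $\lambda_t\in W_j$. The window contains at most $23$ multiples of $\ell$, so the fraction of forbidden choices is

$$x_j\le9sn_j/k\le9\cdot23/500<1/2 .$$

Every real number lies in at most $46$ windows. Hence $\sum_jn_j\le46Z$ for every sequence of choices, and

$$\prod_j(1-x_j)\ge\exp\Big(-2\sum_jx_j\Big)\ge e^{-828sZ/k}\ge\rho .$$

The probability of dodging is the expectation of this product when each $\sigma_j$ is drawn uniformly from its non-forbidden choices. □

### 3.4. Case 1: one track

*Proof of Theorem 1.2.* Take $m=1$ and put $\Phi^*=w+1+1/w$. For $t\le Z$, let $\lambda_t$ be $(t-1)\eta/\Phi^*$ rounded down to a multiple of $\ell$. This timetable does not depend on the plan. We claim that every plan that dodges it gives $\Pr[\mathcal B]\ge10^{-4}$.

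By Lemmas 3.1 and 3.3, with probability at least $10^{-4}$ the track is launched, costs at most $2$, and satisfies the conclusion of Lemma 3.3, and also $\Phi_0\le w+2$. On this event we show by induction that the track is intact up to time $Z$.

Suppose it is intact at time $t-1$ and was regular at all earlier times. While the track is regular the cost is at least $w$, so the clock stays below

$$Z\eta/w=2000s\ell Z/k\le L\ell/4 .$$

Lemma 3.3 therefore applies, and the track is regular at time $t-1$. Step $t$ is not an intrusion: removing a center outside the track loses at least $w$, whereas the whole track costs at most $2$.

To apply Lemma 3.5, we compare the clock with the timetable. For $u<t$ we have $w\le\Phi_u\le w+2$. So exactly one site is uncovered and, by counting centers, the ballast is not a center. Just before the token leaves the cloud, all keepers are home, so the cost is at most $\Phi^*$. Afterwards, the centers consist of heavy points, $K-1$ sites and at most $L+1$ stones. By Lemma 2.4, each stone saves at most $3\eta$ when added to a set containing $H$. Hence, while the track runs,

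$$\Phi^*-3\eta(L+1)\le\Phi_u\le\Phi^* .$$

These steps contribute $O(L\ell\cdot\eta L/w)=O(L^2/\ell)=o(\ell)$ to $|\Lambda_{t-1}-(t-1)\eta/\Phi^*|$. By (ii), the waiting steps contribute $O(z^2)=o(\ell)$. Thus $|\lambda_t-\Lambda_{t-1}|\le2\ell$, and Lemma 3.5 completes the induction.

The track is consequently regular in $C_Z$. By Lemma 2.6 and (3), $\Phi_Z\ge w\ge100\ln k\cdot opt_k$, which proves the claim.

By Lemma 3.6 a dodging plan exists, which gives (a). For (b), fix any realization of the schedule. Over the random plan and the samples, $\mathcal B$ has probability at least $10^{-4}\rho$. Averaging over the schedule, some fixed plan attains this bound. □

### 3.5. Case 2: many tracks

With many tokens, the cost falls whenever one is caught, so the clock is not known in advance. Tokens may also intrude into other tracks. We handle the first issue by a union bound over timetables, and the second by charging intrusions to decreases in cost.

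*Proof of Theorem 1.1.* Take $m=w^4$, and put $D=\rho m/(2\cdot10^4)$. The bound on $Z$ gives $\rho\ge(\ln k)^{-1/4}\ge w^{-1/4}$.

Draw the random plan and the set $S$ independently, and couple the seeding with $S$ as in Lemma 3.1. With probability $1-o(1)$, we have $|S|\ge m/10^4$, the conclusions of Lemma 3.1(b) hold, and every track in $S$ satisfies the conclusion of Lemma 3.3.

**All timetables at once.** Fix $S$ with $|S|\ge m/10^4$, and fix a timetable. By Lemma 3.6, the number of tracks in $S$ that dodge it dominates a binomial variable of mean at least $2D$. It is below $D$ with probability at most $e^{-D/4}=e^{-\Omega(w^{15/4})}$. There are at most $(Z+1)^{w^2+1}\le e^{w^3}$ timetables with all values at most $w^2\ell$. So with probability $1-o(1)$, each of them is dodged by at least $D$ tracks of $S$.

Let $T$ be the first time at which fewer than $D/2$ sites are uncovered, or $T=Z$ if there is no such time up to $Z$. For $t<T$ we have $\Phi_t\ge wD/2\ge m$. Therefore

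$$\Lambda_T\le Z\eta/m\le w^2\ell\le L\ell/4 .$$

Rounding $\Lambda_0,\dots,\Lambda_{T-1}$ down gives one of the timetables just considered. At least $D$ tracks of $S$ dodge it. By Lemma 3.5, each of these is intact at time $T$ unless it suffers an intrusion.

**Intrusions are rare.** Condition on the plan and on a set $C_0$ satisfying Lemma 3.1(b). Call step $t\le T$ *critical* if some center $q$ in a slot of $Q_t$ has $cost(C_{t-1}-q)\le\Phi_{t-1}+2$. This is determined before the sample is drawn. An intact track costs at most $2$, and different components do not interact. So an intrusion into an intact track can occur only in a critical step.

In a critical step, the sample lies in an intact track with probability at most $2m/\Phi_{t-1}$. It is an uncovered site with probability at least $wD/(2\Phi_{t-1})$. In the latter event the cost falls by at least $w-2$, and this can happen at most $2mw/(w-2)\le3m$ times. The expected number of intrusions into intact tracks up to time $T$ is therefore at most

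$$3m\cdot\frac{4m}{wD}=O\Big(\frac{D}{\rho^2w}\Big)=o(D).$$

By Markov's inequality, with probability $1-o(1)$ there are fewer than $D/2$ of them.

**Conclusion.** More than $D/2$ tracks are then regular in $C_T$. By Lemma 2.6, more than $D/2$ sites are uncovered at time $T$, so $T=Z$. By (3),

$$\frac{\Phi_Z}{opt_k}\ge\frac{wD/2}{2m}\ge\frac{\rho\ln k}{400}.$$

The failure probability is $o(1)$ uniformly over realizations of the schedule. Averaging over the schedule, some fixed plan has failure probability $o(1)$. □

## 4. A Matching Upper Bound

We adapt the capture argument of Kanungo et al. (2004) and Lattanzi and Sohler (2019), together with the estimate behind the constant of Beretta et al. (2023). The change is that each optimal cluster is captured by the center nearest to a *random point* of that cluster. This is exactly the center that LSDS++ tries when it samples that point.

*Proof of Theorem 1.3.* Write $opt=opt_k$. Since $\alpha>(2+\sqrt{10})^2$, we can choose $\gamma>0$ with

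$$\theta:=1-(6+\gamma)/\alpha-4/\sqrt\alpha>0.$$

Put $\gamma'=\gamma/(1+\gamma)$. Consider centers $C$ of cost $\Phi>\alpha\,opt$, and let $\pi(y)$ be the nearest center of $y$.

Let $O_1,\dots,O_k$ be the optimal clusters, with centroids $o_i$ and costs $opt^{(i)}$. Recall that $cost(O_i,\{x\})=opt^{(i)}+|O_i|\,\|x-o_i\|^2$. Draw $y_i\in O_i$ uniformly and independently, and define

$$A_i=|O_i|\,\|y_i-\pi(y_i)\|^2,\qquad B_i=|O_i|\,\|y_i-o_i\|^2,$$

$$\Gamma_i=cost(O_i,C)-cost(O_i,\{y_i\})-\gamma B_i .$$

Since $cost(O_i,C)\le opt^{(i)}+(\sqrt{A_i}+\sqrt{B_i})^2$, we have $\Gamma_i\le A_i+2\sqrt{A_iB_i}-\gamma B_i\le A_i/\gamma'$.

For $x\in O_i$, let $r(x)=\|x-\pi(y_i)\|^2-\|x-\pi(x)\|^2\ge0$. Let $R(q)$ be the sum of $r(x)$ over the points served by $q$. If $q\ne\pi(y_j)$ for all $j\ne i$, then swapping $q$ for $y_i$ saves at least $\Gamma_i-R(q)$. To see this, assign $O_i$ to $y_i$, and send each other point $x\in O_j$ served by $q$ to $\pi(y_j)$.

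Let $M$ be the set of indices $i$ for which no other index has the center $\pi(y_i)$, and let $N$ be the remaining indices. Let $U$ be the set of centers equal to no $\pi(y_i)$. Counting gives $|N|\le2|U|$. Let $\bar R$ be the mean of $R$ over $U$; if $U=\emptyset$ then $N=\emptyset$, and we omit the corresponding terms. Put

$$a=\sum_{i\in M}\big(\Gamma_i-R(\pi(y_i))\big),\qquad b=\sum_{i\in N}(\Gamma_i-\bar R).$$

Let $\Delta(y)$ be the expected saving of a step whose sample is $y$. For $i\in M$, the nearest center gives $\Delta(y_i)\ge(\Gamma_i-R(\pi(y_i)))_+$. For $i\in N$, the uniform center gives $\Delta(y_i)\ge\frac{|U|}k(\Gamma_i-\bar R)_+$. Using $A_i\ge\gamma'(\Gamma_i)_+$ and Cauchy–Schwarz,

$$\sum_iA_i\Delta(y_i)\ge\frac{\gamma'}k\Big(a_+^2+\frac{b_+^2}2\Big)\ge\frac{\gamma'}{3k}(a+b)_+^2 .$$

Now $a+b\ge\sum_i\Gamma_i-2\sum_xr(x)$ and $E\sum_i\Gamma_i=\Phi-(2+\gamma)opt$. Minkowski's inequality gives

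$$E\sum_xr(x)=opt+\sum_i\sum_{y\in O_i}\|o_i-\pi(y)\|^2-\Phi\le2\,opt+2\sqrt{opt\cdot\Phi}.$$

Hence $E[a+b]\ge\theta\Phi$. The expected saving of a step equals $\Phi^{-1}E\sum_iA_i\Delta(y_i)$. By Jensen's inequality it is at least $c_\alpha\Phi/k$, where $c_\alpha=\gamma'\theta^2/3$.

The cost never increases. Therefore each step multiplies the expectation of $\Phi_t\mathbf 1\{\Phi_t>\alpha\,opt\}$ by at most $1-c_\alpha/k$. □

*Proof of Corollary 1.4.* Theorem 1.3, the k-means++ guarantee and Markov's inequality bound the failure probability of LSDS++ by $O(e^{-c_\alpha Z/k}\log k)$. This gives the upper bound.

For any oblivious schedule of width one, Theorem 1.1 shows that $\Omega(k\log\log k)$ steps are needed. Theorem 1.2(b) gives failure probability above $\delta$ whenever $Z\le k(\ln(1/\delta)-10)/1000$. Such a $Z$ is at most $k^{5/4}$, so it lies in the range of that theorem. The two lower bounds together give the claim. □

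## 5. Conclusion

Among oblivious choices of the second candidate, the independent uniform choice of LSDS++ has the optimal worst-case number of steps, up to a constant factor. Every deterministic choice is polynomially worse. Both facts hold already for weighted points on the line, because nearest-center swaps can pass the redundancy from slot to slot.

Our lower bounds count steps of Algorithm 1 and rely on exponentially large multiplicities. They do not cover other acceptance rules, or rules that choose freely among all $k$ centers by inspecting the data. We leave open whether they hold with polynomially many points, and whether the exponent $4/3$ for deterministic schedules can be raised.
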